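# A Short Proof that the Ordered Weighted Average Spanning Tree Problem is NP-complete on Cactus Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernández, Pozo, Puerto and Scozzari showed that the Ordered Weighted Average Spanning Tree Problem is NP-complete on cactus graphs, with two objectives and strictly decreasing non-negative weights. This note gives a simpler proof, by reduction from Partition. Each number $a$ becomes a triangle with edge costs $a(3,2)$, $a(3,2)$ and $a(1,4)$. Every spanning tree then encodes a partition, and one identity gives both directions of the reduction. All costs are positive integers, and the same costs serve for all rational weights $w_1>w_2\ge 0$.

**Keywords:** Computational complexity, Multiobjective optimization, Ordered weighted average, Spanning trees, Cactus graphs.

## 1 Introduction

With one cost per edge, the greedy algorithm finds a minimum spanning tree. On a cactus graph it is enough to delete a most expensive edge from each cycle. With two costs per edge and an objective that rewards balance between the two totals, the choices in different cycles interact. The Ordered Weighted Average (OWA) of Yager (1988), with decreasing weights, is such an objective. Minimizing it over the spanning trees of a graph is the OWA Spanning Tree Problem (OWASTP).

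The min-max case of OWASTP was proved NP-hard by Hamacher and Ruhe (1994) and, on grid graphs, by Yu (1998). Galand and Spanjaard (2012) gave exact algorithms for general weights. For two objectives, Kasperski and Zieliński (2013, Section 4) showed that the problem is polynomial when $w_1\le w_2$ and NP-hard when $w_1>w_2$. Their hardness proof adapts a reduction from Partition to the min-max shortest path problem (see Kouvelis and Yu, 1997) and then passes from paths to trees. Fernández et al. (2017, Section 2) proved NP-completeness on cactus graphs, using one triangle for each pair in an instance of Partition with Disjoint Pairs.

These last two works are the closest to this note, and we keep their common plan. There is one local choice per item, the two objectives have a constant sum, and decreasing weights penalize any imbalance. Triangles are also a familiar device for encoding independent choices in bicriteria spanning tree problems (see Tavassoli Kejani et al., 2026, for a recent example). As we recall, they already occur in the hardness proofs of Aggarwal et al. (1982) and Hamacher and Ruhe (1994).

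The contribution here is a choice of costs that removes two steps from the argument. The two closest reductions use auxiliary edges of cost zero. A complete proof along those lines must therefore (1) dispose of the spanning trees that encode no partition, and (2) modify the instance to make its costs positive. With the costs given below, neither step arises. The only external result used is the NP-completeness of Partition.

Section 2 defines the problem and contains the whole proof. Section 3 compares it with the earlier reductions, and Section 4 concludes.

## 2 Problem definition and complexity

Let $G=(V,E)$ be a simple connected undirected graph in which each edge $e$ has a cost vector $c_e=(c_e^1,c_e^2)$. The *outcome* of a spanning tree $T$ is

$$f(T)=(f_1(T),f_2(T))=\sum_{e\in T}c_e .$$

Given non-negative weights $w=(w_1,w_2)$, OWASTP with two objectives asks for a spanning tree that minimizes

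$$\mathrm{OWA}_w(T)=w_1\max\{f_1(T),f_2(T)\}+w_2\min\{f_1(T),f_2(T)\}.$$

**Example 1.** A triangle with costs $(3,2)$, $(3,2)$, $(1,4)$ has three spanning trees but only two outcomes, $(6,4)$ and $(4,6)$. Two such triangles sharing a node have outcomes $(12,8)$, $(10,10)$ and $(8,12)$. For $w=(2,1)$ their values are $32$, $30$ and $32$, so the balanced outcome is the optimal one. □

A *cactus* is a connected graph each of whose blocks is an edge or a cycle. Equivalently, it is a connected graph in which no edge lies on two cycles. We consider the same decision problem as Fernández et al. (2017).

**Input:** A cactus $G$ with two positive integer costs on each edge, rational weights $w_1>w_2\ge 0$, and a rational $K\ge 0$.

**Output:** Does $G$ have a spanning tree $T$ with $\mathrm{OWA}_w(T)\le K$?

**Theorem** (Fernández et al., 2017). *This problem is NP-complete. It remains so when the weights are fixed to any rationals $w_1>w_2\ge 0$.*

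We reduce from Partition, which is NP-complete (Karp, 1972): given positive integers $a_1,\dots,a_n$ in binary, are there signs $\varepsilon_i\in\{-1,+1\}$ with $\sum_i\varepsilon_i a_i=0$?

```
               a_i(1,4)
          u_i ---------- v_i
             \          /
     a_i(3,2) \        / a_i(3,2)
               \      /
                \    /
                  r
```

Figure 1: The triangle associated with $a_i$. All triangles share the node $r$.

**Proof.**

The problem is in NP, because a spanning tree can be checked and evaluated in polynomial time.

Fix $w_1>w_2\ge0$. Given $a_1,\dots,a_n$, let $G$ be the cactus formed by $n$ triangles that share one node and are otherwise disjoint. Give the edges of triangle $i$ the positive integer costs

$$a_i(3,2),\qquad a_i(3,2),\qquad a_i(1,4).$$

Set $A=\sum_i a_i$ and $K=5A(w_1+w_2)$. This construction takes polynomial time.

The spanning trees of $G$ are exactly the sets obtained by choosing two edges from each triangle. Any two edges of triangle $i$ have total cost $a_i(6,4)$ or $a_i(4,6)$, and both totals occur. Hence the outcomes of the spanning trees are exactly the vectors

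$$(5A+D,\;5A-D),\qquad\text{where } D=\sum_{i=1}^n\varepsilon_i a_i,\quad \varepsilon\in\{-1,+1\}^n .$$

A tree $T$ with this outcome has

$$\mathrm{OWA}_w(T)=w_1(5A+|D|)+w_2(5A-|D|)=K+(w_1-w_2)\,|D|. \tag{1}$$

Since $w_1>w_2$, some tree has value at most $K$ if and only if some choice of signs gives $D=0$. □

**Remark 1.** The arrangement of the triangles is immaterial. They may instead be connected by $b$ bridges of cost $(1,1)$. Every spanning tree contains all the bridges, so (1) still holds once $K$ is increased by $b(w_1+w_2)$. Joining each triangle to a central node gives the graphs used by Fernández et al. (2017). Joining the triangles in a row, with no two bridges sharing a node, proves the theorem for cactus graphs of maximum degree three.

## 3 Comparison of reductions

Nothing in this section is needed for the proof. It identifies what has been simplified and explains the choice of costs.

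### 3.1 The steps that are removed

A number in Partition offers two choices, whereas a cycle in a simple graph has at least three spanning trees. Table 1 shows how each reduction handles this mismatch. Kasperski and Zieliński (2013) do not state their hardness result for cactus graphs. To compare their argument with ours, we place their two alternatives for each number on a common cycle, so that the graph is a cactus.

| Reduction | Edge costs on one cycle | Outcomes that encode a choice | Other outcome |
|---|---|---|---|
| Kasperski and Zieliński (2013) | $(a,0)$, $(0,a)$, the rest $(0,0)$ | $(a,0)$, $(0,a)$ | $(a,a)$ |
| Fernández et al. (2017) | $(a,b)$, $(b,a)$, $(0,0)$ | $(a,b)$, $(b,a)$ | $(a+b,a+b)$ |
| Section 2 | $a(3,2)$, $a(3,2)$, $a(1,4)$ | $a(6,4)$, $a(4,6)$ | none |

Table 1: Possible contributions of one cycle to the outcome of a spanning tree.

To yield the theorem as stated, the first two constructions need the following steps.

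1. *Excluding the other outcome.* A tree that omits a zero-cost edge keeps both costly edges of that cycle, and $f_1+f_2$ then exceeds its intended constant value. One must discard such trees, for instance by exchanging a costly edge for the omitted one in each affected cycle and using the monotonicity of $\mathrm{OWA}_w$.

2. *Making the costs positive.* One can add $(1,1)$ to every edge and $(|V|-1)(w_1+w_2)$ to $K$. This preserves the answer because all spanning trees have $|V|-1$ edges.

Both steps are routine, and the authors' final draft of Fernández et al. (2017) leaves them implicit. In Section 2 they are unnecessary, since the costs are positive from the start and (1) holds for every spanning tree. The proof also needs no paired version of Partition, no intermediate path problem and no separate argument for the converse.

### 3.2 The choice of costs

The costs in Section 2 are the smallest positive integers that give a triangle exactly two outcomes, each the mirror image of the other.

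**Property 1.** *Suppose that a triangle has positive integer cost vectors and that its set of outcomes is $\{(x,y),(y,x)\}$ with $x\ne y$. Then, after possibly interchanging the objectives, its costs are*

$$(s,t),\qquad (s,t),\qquad (2t-s,\;2s-t)$$

*for integers $t<s<2t$. Its largest cost is at least $4$, with equality only for $(s,t)=(3,2)$.*

**Proof.**

Two of the three spanning trees have the same outcome, so the edges they omit have the same cost $(s,t)$. The third tree consists of these two edges and has outcome $(2s,2t)$. The other outcome is therefore $(2t,2s)$, and the remaining edge costs $(2t,2s)-(s,t)$.

Since $s\ne t$, we may assume $s>t$. Positivity gives $s<2t$, which forces $t\ge2$. The largest cost is then $2s-t\ge t+2\ge4$, with equality only for $t=2$ and $s=3$. □

## 4 Conclusions

For two objectives and weights $w_1>w_2\ge0$, the NP-completeness of OWASTP on cactus graphs follows from Partition through one triangle and the identity (1). The earlier proofs were already short, and their underlying idea is retained. The simplification comes from giving two edges of each triangle the same cost, so that its three spanning trees represent exactly the two signs of a number.
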